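\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zpos}{\mathbb Z_+}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Stability of non-expansive Markov processes]{Stability of eventually homogeneous non-expansive Markov processes in any dimension, with an application to QBD processes with infinitely many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we extend the mean drift criterion of Neuts to a class of Markov processes on $\Z^d$, for arbitrary $d$. We assume that the dynamics is non-expansive in some norm, and that it is eventually homogeneous: the jump distribution depends on finitely many integer linear forms of the state, and converges, with its first absolute moment, as some of them tend to infinity. Each face of the state space then defines a {\em level} and a {\em phase}. We prove that an irreducible process of this kind is positive recurrent if and only if there is no face, other than the origin, on which the phase has a stationary distribution and the averaged drift lies in the closure of the face. Critical cases are included. If the dynamics is only uniformly Lipschitz, the condition remains sufficient and a law of large numbers holds.

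We deduce exact stability conditions for QBD (quasi-birth-and-death) processes with infinitely many phases in which neighbouring states can be coupled so as not to move apart, and for any number of queues with coupled binomial catastrophes. We also show that a sufficient condition stated by Shneer and Kapodistria needs an additional hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we prove a necessary and sufficient drift condition for the positive recurrence of irreducible Markov processes on $\Z^d$ that are eventually homogeneous and non-expansive. Roughly speaking, the first property says that the jump distribution settles down far from the boundaries, and the second that two copies of the process can be coupled so that they do not move apart on average. The dimension is arbitrary, the coordinates may depend on one another, and the jumps may be unbounded as long as they are uniformly integrable.

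The model for such a condition is the criterion of Neuts \cite{neuts} for QBD processes with finitely many phases: one averages the drift of the level over the stationary distribution of the phase and looks at the sign. With infinitely many phases, a negative sign is still sufficient under a boundary condition \cite{tweedie}, or when the phase evolves autonomously \cite{fst}; see also \cite{kp,lt}. Shneer and Kapodistria \cite{sk} call for verifiable criteria that allow interdependent coordinates and unbounded jumps. They state that a negative sign suffices when the phase is autonomous at high levels only. This is not true without a further hypothesis, because the process may escape along the lowest levels (Remark \ref{rem:counter}).

The natural remedy is to impose the condition of Neuts in every direction of escape. For a process on $\Zpos^d$, choose a non-empty set $J$ of coordinates, make them infinitely large and call them the level. The other coordinates form the phase. If the phase has a stationary distribution, averaging gives a mean drift vector $\Delta_J\in\R^J$. The candidate criterion is:
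\begin{equation}\label{eq:N}
\text{every vector $\Delta_J$ that is defined has at least one negative coordinate.}
\end{equation}
These vectors were introduced by Malyshev and Menshikov \cite{mm}. It is known that \eqref{eq:N} is not sufficient in general, since already in $\Zpos^3$ a walk can spiral outwards through a cycle of faces. The general theorems in \cite{fmm,mm,ozawa} therefore ask for a Lyapunov function for the whole field of mean drifts, and they lead to a classification in low dimensions. In arbitrary dimension, stability is undecidable \cite{gamarnik}.

Our main result, Theorem \ref{thm:main}, shows that \eqref{eq:N} is exactly the stability condition of an irreducible, eventually homogeneous, non-expansive chain, even when some mean drifts vanish. It applies to general polyhedral state spaces, including the half-plane. If non-expansiveness is weakened to a Lipschitz bound that is uniform in time, \eqref{eq:N} is still sufficient, and $X_n/n$ converges in mean to the mean drift of one of the faces.

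The closest results we know are the following. Budhiraja and Dupuis \cite{bd} characterise stability for processes given by a Lipschitz Skorokhod map; see also \cite{abd}. There the boundary acts through fixed directions of reflection, whereas here its effect is an average over a chain with infinitely many states, and no Skorokhod representation is assumed. Saturation arguments give stability conditions under monotonicity assumptions \cite{bf,bjl}, which we do not make. In the deterministic setting, Kohlberg \cite{kohlberg} proved that a piecewise linear non-expansive map has an invariant half-line, and Theorem \ref{thm:main}(a) may be read as a stochastic counterpart. Our proof uses the induced chains of \cite{mm}, fluid limits \cite{dai,rs}, and a scaling argument in the spirit of B\'enilan and Crandall \cite{bc}.

Besides the general criterion, we contribute exact conditions for the two models that motivate \cite{sk}. For their QBD processes, under a coupling assumption on neighbouring states, stability is equivalent to the condition of Neuts together with one more explicit inequality. For queues with coupled binomial catastrophes, we find the stability region for any number of queues. The mean drifts involve stationary distributions of lower-dimensional processes, and these need not have a closed form. For finitely described chains with known Lipschitz constants, we show that the criterion can still be checked by an algorithm, unless a mean drift vector vanishes. We do not separate null recurrence from transience at zero speed; for Jackson networks this is done in \cite{popov}.

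Section \ref{sec:main} contains the main theorem, first in discrete time (Section \ref{subsec:discrete}) and then in continuous time (Section \ref{subsec:continuous}), followed by the application to QBD processes (Section \ref{subsec:qbd}). Section \ref{sec:gen} deals with catastrophes, networks with state-dependent routing, and the algorithm.

\subsection{Notation}
We write $\Zpos$ for the non-negative integers, $\overline\Z$ for the compact space $\Z\cup\{\pm\infty\}$, and $e_i$ for the unit coordinate vectors. A norm $\|\cdot\|$ on $\R^d$ is fixed. For distributions $\nu,\nu'$ on $\Z^d$ with finite means, the Kantorovich distance $W(\nu,\nu')$ is the minimum of $\E\|\xi-\xi'\|$ over all couplings $\xi\sim\nu$, $\xi'\sim\nu'$. This metric is complete and jointly convex. Convergence in $W$ is equivalent to weak convergence together with uniform integrability.

The letter $c$ denotes positive constants that may change from line to line. Assumptions are labelled `d' in discrete time and `c' in continuous time.

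\section{Assumptions and main results}\label{sec:main}

\subsection{Discrete time}\label{subsec:discrete}

Let $\{X_n\}_{n\ge0}$ be a Markov chain with kernel $P$ on a non-empty set $S\subset\Z^d$, and let $\xi_n=X_n-X_{n-1}$. We write $\Prob_x$ and $\E_x$ when $X_0=x$. Let $\ell=(\ell_1,\dots,\ell_m)$ be linear forms on $\R^d$ with integer coefficients, and let $\Omega$ be the closure of $\ell(\Z^d)$ in $\overline\Z^m$.

\begin{description}
\item[Assumption 1d (eventual homogeneity)] There are an open and closed set $\Omega_S\subset\Omega$ and a $W$-continuous family $\{\nu_\omega\}_{\omega\in\Omega_S}$ of distributions on $\Z^d$ with finite means such that
$$
S=\{x\in\Z^d:\ell(x)\in\Omega_S\},\qquad P(x,x+\xi)=\nu_{\ell(x)}(\xi).
$$
\end{description}

For $S=\Zpos^d$ and $\ell_k(x)=x_k$, this says that the jump distribution extends continuously to states with some infinite coordinates. Adding the forms $x_i-x_j$ allows transitions that compare two queues. Since $\Omega_S$ is compact, the jump distributions are uniformly integrable. Hence $\sup_x\E_x\|\xi_1\|<\infty$, and the variables $(X_n-X_0)/n$ are uniformly integrable over all $n$ and all initial states.

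\begin{description}
\item[Assumption 2d (Lipschitz dependence on the initial state)] There are $K\ge1$ and $M\ge0$ such that
$$
W\big(P^n(x,\cdot),P^n(y,\cdot)\big)\le K\|x-y\|+M\qquad\text{for all }x,y\in S,\ n\ge0.
$$
\end{description}

We call the chain {\em non-expansive} if this holds with $K=1$. It is enough to check the inequality for $n=1$ with $K=1$ and $M=0$, which is non-negative curvature in the sense of \cite{ollivier}. In particular, it is enough that $X_n=F_n(X_{n-1})$ for i.i.d.\ $1$-Lipschitz maps $F_n$.

We now define the mean drifts. A {\em cell} is a non-empty cone
$$
C=\{z\in\R^d:\sgn\ell_k(z)=\sigma_k\text{ for all }k\},\qquad \sigma\in\{-1,0,1\}^m.
$$
Put $I(C)=\{k:\sigma_k=0\}$. The cell is open in the rational subspace $V_C=\bigcap_{k\in I(C)}\ker\ell_k$. For $x\in\Z^d$, let $\ell^C(x)$ be obtained from $\ell(x)$ by replacing $\ell_k(x)$ with $\sigma_k\cdot\infty$ for all $k\notin I(C)$. It belongs to $\Omega$, being the limit of $\ell(x+ju)$ as $j\to\infty$ for $u\in C\cap\Z^d$. Set
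$$
S_C=\{x\in\Z^d:\ell^C(x)\in\Omega_S\},\qquad P_C(x,x+\xi)=\nu_{\ell^C(x)}(\xi).
$$
We call $C$ a {\em face} if $S_C\ne\emptyset$. We then call $P_C$ the {\em induced chain}, and write $\E^C_x$ for its expectations. The smallest face is $V=\bigcap_k\ker\ell_k$, and $P_V=P$. In applications $V=\{0\}$.

The induced chain is invariant under translations by $V_C\cap\Z^d$. Its {\em phase} $(\ell_k(X_n))_{k\in I(C)}$ is itself a Markov chain and determines the jump distribution. The face is {\em ergodic} if the phase has a stationary distribution $\pi$, and its {\em mean drift} is then
$$
\Delta_C=\sum_\phi\pi(\phi)\,\E^C(\xi_1\mid\text{the initial phase is }\phi).
$$
By Lemma \ref{lem:induced} below, $\Delta_C$ lies in $V_C$ and does not depend on the choice of $\pi$. The face is {\em outgoing} if it is ergodic and $\Delta_C\in\overline C$, that is, $\sigma_k\ell_k(\Delta_C)\ge0$ for all $k$. Note that an ergodic face with zero mean drift is outgoing. In the orthant, \eqref{eq:N} says that no face other than $\{0\}$ is outgoing.

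\begin{theorem}\label{thm:main}
Let Assumptions 1d and 2d hold.
\begin{enumerate}
\item[(a)] At least one face is outgoing. All outgoing faces have the same mean drift $v$, and $\E_x\|X_n/n-v\|\to0$ for every $x\in S$. If $\sup_x\E_x\|\xi_1\|^p<\infty$ for some $p>1$, then also $X_n/n\to v$ almost surely.
\item[(b)] If the chain is irreducible and no face other than $\{0\}$ is outgoing, then it is positive recurrent.
\item[(c)] If the chain is irreducible and $K=1$, then it is positive recurrent if and only if no face other than $\{0\}$ is outgoing.
\end{enumerate}
\end{theorem}

By (a), an outgoing face with non-zero mean drift excludes positive recurrence for any $K$, and under the moment condition it implies transience. Thus $K=1$ is needed only in the critical case $v=0$.

The proof is an induction on the number of forms, and we prepare it with five lemmas. We say that a chain has {\em speed} $w$ if $\E_x\|X_n/n-w\|\to0$. Under Assumption 2d, this holds for all $x$ once it holds for one.

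\begin{lemma}\label{lem:induced}
Let $C$ be a face.
\begin{enumerate}
\item[(i)] $P_C$ is a Markov kernel on $S_C$. Let $x\in S_C$, and let $z_j\in V_C\cap\Z^d$ satisfy $\sigma_k\ell_k(z_j)\to\infty$ for all $k\notin I(C)$. Then $x+z_j\in S$ for large $j$, and for each $n$ the law of $X_n-z_j$ under $\Prob_{x+z_j}$ converges in $W$ to $P_C^n(x,\cdot)$.
\item[(ii)] $P_C$ satisfies Assumption 1d with the forms $\ell_k$, $k\in I(C)$, and Assumption 2d with the same $K$ and $M$. Each of its induced chains, together with its phase, is the induced chain of $P$ on a face $D$ with $C\subset\overline D$.
\item[(iii)] If $C$ is ergodic, then $P_C$ has speed $\Delta_C$, and $\Delta_C\in V_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every $y\in\Z^d$ we have $\ell(y+z_j)\to\ell^C(y)$. So $y\in S_C$ if and only if $y+z_j\in S$ for large $j$, and in that case $P(y+z_j,y'+z_j)\to P_C(y,y')$. Taking $z_j=ju$ with $u\in C\cap\Z^d$, we see that $P_C$ does not leave $S_C$. The probability of each $P_C$-path of length $n$ is the limit of the probabilities of its translates. This gives convergence in total variation, and uniform integrability gives convergence in $W$.

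(ii) Assumption 2d passes to the limit by (i). Appending the coordinates $\sigma_k\cdot\infty$ maps the closure of $(\ell_k)_{k\in I(C)}(\Z^d)$ continuously into $\Omega$, and this gives Assumption 1d. Let $D'$ be a face of $P_C$, and take $u\in C$ and $u'\in D'$. For small $\varepsilon>0$, the point $u+\varepsilon u'$ has the signs of $D'$ on $I(C)$ and the signs of $C$ elsewhere. The cell $D$ with these signs is the required face.

(iii) Start in a positive recurrent class of the phase. By the ergodic theorem, $X_n/n$ converges almost surely to the stationary mean jump of this class, and by uniform integrability it converges in mean. The limit lies in $V_C$ because the phase is recurrent. By (ii) it is the same for all such classes, and $\pi$ is a mixture of their stationary distributions.
\end{proof}

The next lemma shows that motion along a face determines the speed from every initial state.

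\begin{lemma}\label{lem:transfer}
Let $C$ be a face, $x\in S_C$, $n\ge1$ and $z\in\overline C\cap\Z^d$. Then, for all $y\in S$,
\begin{equation}\label{eq:cert}
\limsup_{t\to\infty}\E_y\Big\|\frac{X_t}{t}-\frac zn\Big\|\le\frac{K\,\E^C_x\|X_n-x-z\|+K+M}{n}.
\end{equation}
If $P_C$ has speed $w\in\overline C$, then the right-hand side can be made arbitrarily small, and $P$ has speed $w$.
\end{lemma}

\begin{proof}
Put $a=\E^C_x\|X_n-x-z\|$. Take $u\in C\cap\Z^d$ and an integer $R$, and let $x_j=x+Ru+jz$. For $k\notin I(C)$ we have $\sigma_k\ell_k(Ru+jz)\ge R$ for all $j\ge0$. By Lemma \ref{lem:induced}(i), we can therefore fix $R$ so large that
$$
x_j\in S\quad\text{and}\quad\E_{x_j}\|X_n-x_{j+1}\|\le a+1\qquad\text{for all }j\ge0.
$$
By the triangle inequality, the convexity of $W$ and Assumption 2d,
\begin{align*}
\E_{x_0}\|X_{Jn}-x_J\|&\le\sum_{j=0}^{J-1}W\big(P^{(J-j)n}(x_j,\cdot),P^{(J-j-1)n}(x_{j+1},\cdot)\big)\\
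&\le\sum_{j=0}^{J-1}\big(K\,\E_{x_j}\|X_n-x_{j+1}\|+M\big)\le J(Ka+K+M).
\end{align*}
This proves \eqref{eq:cert} for $y=x_0$ along multiples of $n$. Changing the initial state, or adding fewer than $n$ steps, changes $\E\|X_t-tz/n\|$ by a bounded amount.

For the last claim, take a rational $w'\in\overline C$ close to $w$, and put $z=nw'$ for large $n$ with $nw'\in\Z^d$. The right-hand side of \eqref{eq:cert} tends to $K\|w-w'\|$.
\end{proof}

Write $g_n(x)=\E_xX_n$. Assumption 2d gives
\begin{equation}\label{eq:g}
\|g_n(x)-g_n(y)\|\le K\|x-y\|+M,\qquad x,y\in S.
\end{equation}
A standard martingale decomposition turns this into concentration.

\begin{lemma}\label{lem:conc}
We have $\sup_x\E_x\|X_n-g_n(x)\|=o(n)$. If $\sup_x\E_x\|\xi_1\|^p<\infty$ for some $p\in(1,2]$, then $\E_x\|X_n-g_n(x)\|^p\le cn$.
\end{lemma}

\begin{proof}
Let $\{\mathcal F_j\}$ be the natural filtration and $U_j=g_{n-j}(X_j)-g_{n-j}(X_{j-1})$. Then
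$$
X_n-g_n(x)=\sum_{j=1}^n\big(U_j-\E(U_j\mid\mathcal F_{j-1})\big),\qquad\|U_j\|\le K\|\xi_j\|+M.
$$
Split $U_j$ according to whether $\|U_j\|\le a$. The centred bounded parts are orthogonal, so
$$
\E_x\|X_n-g_n(x)\|\le ca\sqrt n+2\sum_{j=1}^n\E_x\big(\|U_j\|;\|U_j\|>a\big).
$$
The first claim follows from uniform integrability. The second follows from Burkholder's inequality, which bounds the $p$-th moment by $c\sum_j\E_x\|U_j\|^p$.
\end{proof}

The following lemma is the central step. It excludes spirals and every other kind of escape that does not follow a single face.

\begin{lemma}\label{lem:fluid}
Suppose that, for every face $C\ne V$, the chain $P_C$ has a speed $v_C$ and $v_C\notin\overline C$. Then $V$ is ergodic.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $\dist(v_C,C)\ge\delta$ for all faces $C\ne V$. Put $\rho(z)=\dist(z,V)$, and let $\Gamma$ be the union of all faces. Let $N_j\to\infty$ be any sequence.

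\smallskip
{\em Step 1: the state space seen from afar.}
Let $z$ belong to a cell $C$. Choose $\eta>0$ such that $\sigma_k\ell_k>0$ on the closed ball of radius $\eta$ about $z$ for all $k\notin I(C)$. Let $B_j$ be this ball dilated by the factor $N_j$. The indicator of $\Omega_S$ and the map $\omega\mapsto\nu_\omega$ are uniformly continuous. Hence
\begin{equation}\label{eq:local}
S\cap B_j=S_C\cap B_j\ \text{ for large }j,\qquad
\varepsilon_j:=\sup_{y\in S\cap B_j}W\big(P(y,\cdot),P_C(y,\cdot)\big)\to0.
\end{equation}
If $C$ is not a face, then $S\cap B_j$ is eventually empty. If $C$ is a face, take $x\in S_C$ and let $z_j$ be a point of $V_C\cap\Z^d$ nearest to $N_jz$. Then $x+z_j=N_jz+O(1)$, and this point lies in $S$ for large $j$. It follows that $\Gamma$ is closed and consists exactly of the limits of sequences $y_j/N_j$ with $y_j\in S$. This description of $\Gamma$ uses only the form of $S$.

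\smallskip
{\em Step 2: a limiting flow.}
Since $S$ lies in a lattice, \eqref{eq:g} shows that the coordinates $g_n^i$ of all the maps $g_n$ have a common Lipschitz constant $c$. Extend them to $\R^d$ by
$$
g^i_n(y)=\inf_{x\in S}\big\{g_n^i(x)+c\|x-y\|\big\}.
$$
The extensions are Lipschitz uniformly in $n$. The bound $\sup_n\|g_{n+1}-g_n\|_\infty<\infty$ holds on $S$ and carries over to $\R^d$. By the Arzel\`a--Ascoli argument we may pass to a subsequence along which
$$
g_{\lfloor N_jt\rfloor}(N_jz)/N_j\to\Phi_t(z)
$$
locally uniformly, where $\Phi$ is Lipschitz in $(t,z)$.

Let $z\in\Gamma$, and take $y_j\in S$ with $y_j/N_j\to z$. By Lemma \ref{lem:conc},
\begin{equation}\label{eq:fluidlimit}
\E_{y_j}\|X_{n_j}/N_j-\Phi_t(z)\|\to0\qquad\text{whenever }n_j/N_j\to t.
\end{equation}
So $\Phi_t(z)\in\Gamma$ by Step 1, and $\Phi_0(z)=z$. We pass to the limit in the identity $g_{n+n'}(y_j)=\E_{y_j}g_{n'}(X_n)$, in \eqref{eq:g}, and in the invariance of $P$ under $V\cap\Z^d$. For $z,z'\in\Gamma$ and $w\in V$, this gives
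\begin{equation}\label{eq:flow}
\begin{gathered}
\Phi_{s+t}(z)=\Phi_s(\Phi_t(z)),\qquad\Phi_t(z+w)=\Phi_t(z)+w,\\
\|\Phi_t(z)-\Phi_t(z')\|\le K\|z-z'\|.
\end{gathered}
\end{equation}

\smallskip
{\em Step 3: the flow is locally linear outside $V$.}
Let $z$ belong to a face $C\ne V$. We claim that
\begin{equation}\label{eq:linear}
\Phi_t(z)=z+tv_C\qquad\text{for all small }t\ge0.
\end{equation}
Use the notation of Step 1. Let $t\|v_C\|<\eta$, $n=\lfloor N_jt\rfloor$ and $y_j=x+z_j$. Let $\{Y_k\}$ be the $P_C$-chain started at $y_j$. Then $\{Y_k-z_j\}$ is the $P_C$-chain started at $x$, which has speed $v_C$. Therefore
\begin{equation}\label{eq:Y}
\max_{k\le n}\E\|Y_k-N_jz-kv_C\|=o(N_j),\qquad\max_{k\le n}\Prob(Y_k\notin B_j)\to0.
\end{equation}
The quantity $\|P_Cg_k(y)-g_{k+1}(y)\|$ is bounded uniformly in $k$ and $y\in S_C$. If also $y\in B_j$, then $g_{k+1}(y)=Pg_k(y)$, and the quantity is at most $c\varepsilon_j$ by \eqref{eq:local}. Summing the expected increments of $g_{n-k}(Y_k)$, we obtain
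$$
\|\E g_0(Y_n)-g_n(y_j)\|\le c\sum_{k<n}\big(\varepsilon_j+\Prob(Y_k\notin B_j)\big)=o(N_j).
$$
The map $y\mapsto g_0(y)-y$ is Lipschitz and vanishes on $S$. So, by uniform integrability,
$$
\E\|g_0(Y_n)-Y_n\|\le c\,\E\big(\|Y_n-y_j\|;Y_n\notin B_j\big)=o(N_j).
$$
Together with \eqref{eq:Y}, these bounds give $g_n(y_j)/N_j\to z+tv_C$, which is \eqref{eq:linear}.

\smallskip
{\em Step 4: the flow reaches $V$.}
Call a continuous path $y:[0,t]\to\Gamma\setminus V$ {\em admissible} if, for each $s<t$, we have $y(s+h)=y(s)+hv_C$ for all small $h\ge0$, where $C$ is the face containing $y(s)$. For such a path, the function $s\mapsto\Phi_{t-s}(y(s))$ is continuous. By \eqref{eq:flow} and \eqref{eq:linear}, it is constant on a right neighbourhood of each $s<t$. It is therefore constant, and $y(t)=\Phi_t(y(0))$.

Now let $z\in\Gamma$, and suppose that $y(s)=\Phi_s(z)$ avoids $V$ on $[0,t]$, where $t>0$. Then $y$ is admissible on a slightly longer interval. Faces are cones, so for $\theta<1$ close to $1$ the path $s\mapsto\theta y(s/\theta)$ is admissible on $[0,t]$. If $C$ is the face containing $y(t)$, it follows that
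$$
\Phi_t(\theta z)=\theta y(t/\theta)=\theta y(t)+(1-\theta)tv_C.
$$
We subtract $\Phi_t(z)=y(t)$, apply the Lipschitz bound in \eqref{eq:flow}, and divide by $1-\theta$:
\begin{equation}\label{eq:key}
\|y(t)-tv_C\|\le K\|z\|.
\end{equation}
Since $y(t)/t\in C$, the left-hand side is at least $t\delta$. Translating $z$ by elements of $V$, we conclude that $t\delta\le K\rho(z)$. So the path meets $V$ no later than at time $K\rho(z)/\delta$.

It cannot leave $V$ afterwards. Indeed, suppose that $y(s_0)\in V$ and that $y$ avoids $V$ on $(s_0,t]$. The same bound gives $(t-s)\delta\le K\rho(y(s))$ for $s_0<s<t$, and letting $s\downarrow s_0$ is contradictory. Hence, with $T=1+K/\delta$,
\begin{equation}\label{eq:drain}
\Phi_T(z)\in V\qquad\text{for all }z\in\Gamma\text{ with }\rho(z)\le1.
\end{equation}

\smallskip
{\em Step 5: the drift condition.}
Put $n(x)=\lceil T\rho(x)\rceil$. We claim that there is $R\ge1$ such that
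\begin{equation}\label{eq:foster}
\E_x\rho(X_{n(x)})\le\rho(x)/2\qquad\text{if }\rho(x)>R.
\end{equation}
Otherwise the inequality fails at states $y_j$ with $N_j:=\rho(y_j)\to\infty$. After translations by $V\cap\Z^d$ we have $\|y_j\|=N_j+O(1)$. Along a subsequence, $y_j/N_j\to z\in\Gamma$ with $\rho(z)=1$. Then \eqref{eq:fluidlimit} and \eqref{eq:drain} give $\E_{y_j}\rho(X_{n(y_j)})=o(N_j)$ along a further subsequence, a contradiction.

By \eqref{eq:foster}, $\E_x\rho(X_{n(x)})-\rho(x)\le-c\,n(x)$ when $\rho(x)>R$. By Foster's criterion with state-dependent steps \cite[Theorem 1]{fk}, the mean hitting time of $\{\rho\le R\}$ from $x$ is at most $\rho(x)/c$. Mean jumps are bounded, so the mean return times to this set are finite. The set corresponds to finitely many values of the phase $\ell(X_n)$. Hence the phase has a stationary distribution.
\end{proof}

The last lemma handles the critical case. It says that a positive recurrent non-expansive chain must come down from infinity at a linear rate. We state it without continuity of the jump distributions, for later use with large downward jumps.

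\begin{lemma}\label{lem:critical}
Let $S$ be as in Assumption 1d. Let $P$ be an irreducible, aperiodic and positive recurrent kernel on $S$ that satisfies Assumption 2d with $K=1$. Suppose that the laws of $(\|X_1\|-\|x\|)^+$ under $\Prob_x$, $x\in S$, are uniformly integrable. Let $x_j\in S$ satisfy $\Prob_{x_j}(\|X_n\|\le R)\to0$ as $j\to\infty$, for all $n\ge0$ and $R>0$. Then
$$
\liminf_{n\to\infty}\frac1n\limsup_{j\to\infty}\big(\E_{x_j}\|X_n\|-\|x_j\|\big)<0.
$$
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:merge}
W\big(P^n(x,\cdot),P^n(y,\cdot)\big)\to0\qquad\text{for fixed }x,y\in S.
\end{equation}
Run two copies $X,X'$ independently until they meet, at time $\tau$, and together afterwards. The product chain is irreducible and positive recurrent, so $\E\tau<\infty$. For $n<\tau$, the distance $\|X_n-X_n'\|$ is at most
$$
\|x\|+\|y\|+\sum_{k<\tau}\Big((\|X_{k+1}\|-\|X_k\|)^++(\|X'_{k+1}\|-\|X'_k\|)^+\Big).
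$$
This variable has mean at most $\|x\|+\|y\|+c\,\E\tau$, so \eqref{eq:merge} follows by dominated convergence.

Next, for every $A>0$ there are a finite set $F\subset S$ and $R>0$ such that
\begin{equation}\label{eq:geom}
\dist(x,F)\le\|x\|-A\qquad\text{for all }x\in S\text{ with }\|x\|>R.
\end{equation}
To see this, let $\Gamma_1$ be the compact set of unit vectors in $\Gamma$. By Step 1 of the previous proof, the $1$-Lipschitz functions $z\mapsto\dist(Nz,S)/N$ tend to $0$ on $\Gamma_1$ as $N\to\infty$, and hence do so uniformly. Fix $N\ge2A$ for which they are at most $1/4$. By the same step, $\dist(x/\|x\|,\Gamma_1)\le1/4$ for all $x\in S$ of large norm. So $Nx/\|x\|$ is within $N/2$ of a point $x'\in S$. Then $\|x'\|\le2N$ and $\|x-x'\|\le\|x\|-N/2$, which proves \eqref{eq:geom}.

Fix $o\in S$. By tightness there is a finite set $B$ with $P^n(o,B)\ge1/2$ for all $n$. Apply \eqref{eq:geom} with $A=\max_{y\in B}\|y\|+2M+3$. By \eqref{eq:merge}, choose $r\ge1$ such that $W(P^r(x',\cdot),P^r(y,\cdot))\le1$ for all $x'\in F$ and $y\in B$. For $\|x\|>R$ and $y\in B$, the triangle inequality through a nearest $x'\in F$ gives
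\begin{equation}\label{eq:gain}
W\big(P^r(x,\cdot),P^r(y,\cdot)\big)\le\|x\|-A+M+1\le\|x-y\|+M-2(M+1).
\end{equation}
This is where $K=1$ matters: the gain made near the origin is not lost on the way to $x$.

Couple two $P^r$-chains, started at $x_j$ and $o$, optimally at every step. The conditional mean of their distance increases by at most $M$ per step. At any fixed step, \eqref{eq:gain} applies with probability at least $1/2-o(1)$ as $j\to\infty$. The mean distance therefore decreases by at least $1-o(1)$ at that step. Hence, for each $k$,
$$
\limsup_{j\to\infty}\big(\E_{x_j}\|X_{kr}\|-\|x_j\|\big)\le\|o\|-k+\E_o\|X_{kr}\|.
$$
Under $\Prob_o$, the variables $\|X_n\|/n$ are uniformly integrable and tend to $0$ in probability. So the last term is $o(k)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) If $C$ is outgoing, then $P$ has speed $\Delta_C$ by Lemmas \ref{lem:induced}(iii) and \ref{lem:transfer}. We prove that an outgoing face exists by induction on the number $m$ of forms. If $m=0$, the only face is $\R^d$. It has a single phase and is outgoing.

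For general $m$, let $C\ne V$ be a face. The chain $P_C$ satisfies our assumptions with fewer forms. By induction it has an outgoing face, and thus a speed $v_C$. By Lemma \ref{lem:induced}(ii), there is an ergodic face $D$ of $P$ with
\begin{equation}\label{eq:lift}
C\subset\overline D,\qquad\Delta_D=v_C.
\end{equation}
If $v_C\in\overline C$ for some such $C$, then $D$ is outgoing. If not, then $V$ is ergodic by Lemma \ref{lem:fluid}, and it is outgoing because $\Delta_V\in V$. This completes the induction.

Under the moment condition we may take $p\le2$. Lemma \ref{lem:conc} gives $\Prob_x(\|X_n-g_n(x)\|>\varepsilon n)\le c\varepsilon^{-p}n^{1-p}$. By the Borel--Cantelli lemma, $X_n/n\to v$ almost surely along $n_k=\lceil\theta^k\rceil$, for any $\theta>1$. By the strong law for martingale differences bounded in $L^p$,
$$
\sum_{j\le n}\big(\|\xi_j\|-\E(\|\xi_j\|\mid\mathcal F_{j-1})\big)=o(n)\qquad\text{almost surely.}
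$$
So the chain moves by at most $c(\theta-1)n_k+o(n_k)$ between times $n_k$ and $n_{k+1}$. Letting $\theta\downarrow1$ along a sequence gives almost sure convergence.

(b) By (a), $\{0\}$ is an outgoing face. So $V=\{0\}$, the phase $\ell(X_n)$ determines $X_n$, and the chain has a stationary distribution.

(c) Suppose that the chain is positive recurrent, so that $v=0$. Replacing $P$ by $(I+P)/2$ preserves the assumptions and the outgoing faces, so we may assume aperiodicity. Suppose that $C\ne\{0\}$ is outgoing. Then $\Delta_C=v=0$. Take $x\in S_C$ and a non-zero $u\in C\cap\Z^d$, and put $x_j=x+ju$. By Lemma \ref{lem:induced}, this sequence satisfies the hypothesis of Lemma \ref{lem:critical}, and
$$
\liminf_{j\to\infty}\big(\E_{x_j}\|X_n\|-\|x_j\|\big)\ge-\E^C_x\|X_n-x\|=o(n).
$$
This contradicts Lemma \ref{lem:critical}. The converse is (b).
\end{proof}

\begin{remark}
Assumption 2d cannot be dropped. On $\Z^2$, let the jump be $(-1,2)$ on $\{x_1>0,\ x_2\ge0\}$, extend this rule by rotations through right angles, and let the origin jump to $e_1$. The $\ell^1$-norm increases at every step, no half-axis is ergodic, and no quadrant has its drift in its closure. So no face is outgoing.

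Nor can $K=1$ be dropped from (c). On $\Zpos$, jump from $0$ to $x\ge1$ with probability $2^{-x}$. From $x\ge1$, jump to $0$ with probability $x^{-2}$ and otherwise stay. Assumption 1d holds, and the face $(0,\infty)$ is outgoing, with zero drift. Yet the chain is positive recurrent, with $\pi(x)=\pi(0)x^22^{-x}$ for $x\ge1$. Since $P^n(0,x)\le\pi(x)/\pi(0)$, the means $\E_0X_n$ are bounded. The holding times at $x\ge1$ and $x+1$ can be coupled to agree with probability at least $x^2/(x+1)^2$. Hence
$$
W\big(P^n(x,\cdot),P^n(x+1,\cdot)\big)\le1+\frac{2}{x+1}(2x+c),
$$
and Assumption 2d holds with some $K$.
\end{remark}

\subsection{Continuous time}\label{subsec:continuous}

Let $\{X(t)\}_{t\ge0}$ be a Markov process on $S\subset\Z^d$ with generator $G$.

\begin{description}
\item[Assumption 1c (bounded rates and eventual homogeneity)] For some $\Lambda$ that bounds all total jump rates, the kernel $P=I+G/\Lambda$ satisfies Assumption 1d.
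\item[Assumption 2c (Lipschitz dependence on the initial state)] This kernel satisfies Assumption 2d.
\end{description}

Assumption 2c holds with $K=1$ if the process is driven by Poisson events of finite total rate, each of which applies a $1$-Lipschitz map to the state. Faces and mean drifts are defined as before, with rates in place of probabilities.

\begin{theorem}\label{thm:cont}
Under Assumptions 1c and 2c, the conclusions of Theorem \ref{thm:main} hold for $\{X(t)\}_{t\ge0}$.
\end{theorem}

\begin{proof}
We can write $X(t)=X_{N(t)}$, where $\{X_n\}$ has kernel $P$ and $N$ is an independent Poisson process of rate $\Lambda$. The same holds on every face. The stationary distributions are unchanged, while the mean drifts and the speed are multiplied by $\Lambda$.
\end{proof}

\subsection{Application: QBD processes in the quarter-plane}\label{subsec:qbd}

We take the setting of \cite[Section 2.3]{sk}. The state $(i,k)\in\Zpos^2$ consists of a phase $i$ and a level $k$. For $k\ge1$ and $s\in\{-1,0,1\}$, the process jumps to $(i',k+s)$ at rate $A_s(i,i')$. From $(i,0)$ it jumps to $(i',1)$ at rate $A_1(i,i')$ and to $(i',0)$ at rate $B_0(i,i')$. The process is irreducible, its total rates are bounded, and the phase increases by at most $H$ in one jump. Downward jumps of the phase are not restricted. We assume that $A=A_{-1}+A_0+A_1$ has a stationary distribution $\pi^*$, and we add one assumption.

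\begin{description}
\item[Assumption 3c (coupling of neighbours)] For some uniformisation $P=I+G/\Lambda$, one step from any two states at $\ell^1$-distance $1$ can be coupled so that the distance remains at most $1$.
\end{description}

No homogeneity in the phase is assumed. The mean drift of Neuts is
$$
\alpha=\pi^*(A_1-A_{-1})\mathbf 1.
$$
The drifts of the phase at level $0$ and at positive levels are
$$
b_0(i)=\sum_{i'}(i'-i)(B_0+A_1)(i,i'),\qquad b_1(i)=\sum_{i'}(i'-i)A(i,i').
$$
We show below that they have limits $b_0,b_1$ as $i\to\infty$, which are both finite or both equal to $-\infty$. If they are finite, the limits $u_\pm=\lim_i(A_{\pm1}\mathbf 1)(i)$ exist too, and we put $\theta=u_+/u_-\in[0,\infty]$, with $0/0=0$. Define
$$
\beta=\begin{cases}(1-\theta)b_0+\theta b_1,&\text{if $b_0,b_1$ are finite and }\theta<1,\\-\infty,&\text{otherwise.}\end{cases}
$$

\begin{theorem}\label{thm:qbd}
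A QBD process as above that satisfies Assumption 3c is positive recurrent if and only if $\alpha<0$ and $\beta<0$.
\end{theorem}

\begin{proof}
We use the $\ell^1$-norm. Increasing $\Lambda$ preserves Assumption 3c and makes $P$ aperiodic. Joining two states by a shortest lattice path gives Assumption 2d with $K=1$ and $M=0$.

Let $k\in\{0,1\}$, and let $D$ be the difference between the coupled positions after one step from $(i+1,k)$ and $(i,k)$. Since $D\in\{0,\pm e_1,\pm e_2\}$, we have $\|D-e_1\|\le2(1-D_1)$. The two jumps differ by $D-e_1$, so their distributions satisfy
$$
W(\nu_{(i+1,k)},\nu_{(i,k)})\le2\,\E(1-D_1)=\frac2\Lambda\big(b_k(i)-b_k(i+1)\big).
$$
Thus $b_k(i)$ is non-increasing in $i$. Coupling $(i,0)$ with $(i,1)$ gives $|b_0(i)-b_1(i)|\le\Lambda$, so the two limits are finite or infinite together.

Suppose that they are finite. Then the jump distributions form Cauchy sequences in $W$ as $i\to\infty$. Hence $u_\pm$ exist, and Assumption 1c holds with the two coordinate forms. There are three faces besides the origin. The level axis is ergodic, with mean drift $(0,\alpha)$. On the phase axis, the transverse coordinate is a birth-and-death process with rates $u_+$ and $u_-$. This face is ergodic exactly when $\theta<1$, and its mean drift is then $(\beta,0)$. If the interior is outgoing, it is also an outgoing face of the chain induced on the level axis. By Theorem \ref{thm:main}(a) its drift then equals $(0,\alpha)$, so $\alpha\ge0$. The claim now follows from Theorem \ref{thm:cont}.

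Suppose that $b_0=b_1=-\infty$. Remove the boundary at level $0$ from $P$, to obtain a non-expansive chain on $\Zpos\times\Z$. Started in a positive recurrent class of $A$, its phase is tight and grows by at most $H$ per step, and its level has bounded jumps. As in Lemma \ref{lem:induced}(iii), this chain has speed $(0,\alpha/\Lambda)$ from every state. For the $P$-chain $\{X_n\}$ and $k>n$, the quantity
$$
h_n(i)=\E_{(i,k)}\|X_n\|-(i+k)
$$
therefore does not depend on $k$, and $h_n(i)/n\to\alpha/\Lambda$.

If the process is positive recurrent, Lemma \ref{lem:critical} with $x_j=(0,j)$ gives $\alpha<0$. Conversely, let $\alpha<0$. Here the Lyapunov argument of \cite{fst,sk} applies. Choose $R$ so that the one-step drift of the norm is at most $-1$ for $i>R$, at all levels. Then choose $n$ so that $h_n(i)\le-1$ for all $i\le R$. Foster's criterion, with one step in the first region and $n$ steps in the second, gives positive recurrence.
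\end{proof}

\begin{remark}\label{rem:counter}
The condition $\beta<0$ is not redundant. Let the level be an M/M/1 queue with arrival rate $1$ and service rate $3$. Let the phase be a second queue with arrival rate $2$, which loses one customer, if it has any, at each departure from the first. Thus
$$
A_1=I,\qquad A_{-1}(i,(i-1)^+)=3,\qquad A_0(i,i+1)=B_0(i,i+1)=2.
$$
All the assumptions of this section hold, $\pi^*$ is geometric with ratio $2/3$, and $\alpha=-2$. However, $\beta=\frac23\cdot2-\frac13=1$. The process is transient, since the phase gains customers at rate $2$ and loses them at a long-run rate of at most $1$.

This example contradicts Theorems 2 and 4 of \cite{sk} as stated there, and its jump chain contradicts Theorem 1 of that paper. In the proof given there, the drift of the Lyapunov function of the phase is obtained at high levels but is then used at all levels.
\end{remark}

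\section{Generalisations and further applications}\label{sec:gen}

We first treat a model whose jumps are not uniformly integrable. We then describe a class of networks to which the criterion applies directly, and show how the criterion can be checked.

\subsection{Queues with coupled catastrophes}

Consider $d$ single-server Markovian queues $Q_1,\dots,Q_d$, with arrival rates $\lambda_i>0$ and service rates $\mu_i>0$. Catastrophes occur at rate $\gamma>0$. A catastrophe removes the same number of customers from every queue, and this number is binomial with parameters $\min_iQ_i$ and $p\in(0,1]$. The case $d=1$, which is always stable, is studied in \cite{kapodistria}. The case $d=2$ is the half-plane example of \cite{sk}.

Put $a_i=\lambda_i-\mu_i$, and label the queues so that $a_1\le\dots\le a_d$. For non-empty $I\subset\{1,\dots,d\}$, {\em system $I$} is the same model with only the queues in $I$. We write $[k]=\{1,\dots,k\}$.

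\begin{theorem}\label{thm:cat}
For $d\ge2$, system $[d]$ is positive recurrent if and only if system $[d-1]$ is positive recurrent and its stationary distribution $\pi$ satisfies
$$
\lambda_d-\mu_d<\lambda_1-\mu_1\big(1-\pi(Q_1=0)\big).
$$
\end{theorem}

For $d=2$, this shows that the sufficient condition given for the model in \cite{sk} is correct, and that it is also necessary. If all the $a_i$ are equal, the system is stable for every $d$.

\begin{proof}
We also consider systems in which a catastrophe removes at most $H\le\infty$ customers from each queue. When the shortest queue has length $q$, the number removed is $N(q)=\min\{H,\zeta_1+\dots+\zeta_q\}$, with independent Bernoulli variables $\zeta_k$. Let $R(t)$ be the number removed from each queue by catastrophes up to time $t$. In the coordinates $z_0=R$ and $z_i=Q_i+R$, arrivals, services and catastrophes act by
$$
z_i\mapsto z_i+1,\qquad z_i\mapsto\max\{z_i-1,z_0\},\qquad z_0\mapsto z_0+N\big(\min_{i\in I}z_i-z_0\big).
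$$
The increments of $N$ are $0$ or $1$, so these maps preserve the coordinatewise order. They also commute with adding a constant to all coordinates. As in \cite{ct}, it follows that they preserve upper and lower bounds on the coordinates of $z-z'$. Hence they act on queue lengths as $1$-Lipschitz maps for the norm
$$
\|x\|=\max\{0,\max_ix_i\}-\min\{0,\min_ix_i\}.
$$

By monotonicity, $R(t)$ is at least its value $R^0(t)$ in the system started empty. So $\E R^0(t)$ is superadditive, and we can define
$$
r^H(I)=\lim_{t\to\infty}\frac{\E R^0(t)}t=\sup_{t>0}\frac{\E R^0(t)}t.
$$
Again by monotonicity, $r^H(I)$ is non-increasing in $I$ and non-decreasing in $H$. The cap has no effect up to time $t$ once $H$ exceeds the number of arrivals. Exchanging suprema gives $r^H(I)\uparrow r^\infty(I)$.

We claim that, for any $H\le\infty$,
\begin{equation}\label{eq:rate}
\text{system $I$ is positive recurrent}\iff r^H(I)>\max_{i\in I}a_i.
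\end{equation}
From the empty state,
$$
\E Q_i(t)=a_it+\mu_i\int_0^t\Prob(Q_i(s)=0)\,ds-\E R^0(t).
$$
If the system has a stationary distribution $\pi$, then $Q_i(t)$ is tight and bounded by the number of arrivals, so $\E Q_i(t)=o(t)$. Hence
\begin{equation}\label{eq:balance}
r^H(I)=a_i+\mu_i\,\pi(Q_i=0)>a_i\qquad\text{for all }i\in I.
\end{equation}
For the converse, let $U_i(t)$ be the number of arrivals minus the number of potential services at queue $i$, and let $A(t)$ be the total number of arrivals. Start from $x$. Either queue $i$ is never empty in $[0,t]$, and then $Q_i(t)=x_i+U_i(t)-R(t)$, or $Q_i(t)\le A(t)$. Thus
$$
\max_iQ_i(t)-\max_ix_i\le\max\Big\{\max_iU_i(t)-R^0(t),\ A(t)-\max_ix_i\Big\}.
$$
If $r^H(I)>\max_ia_i$, the first term in braces has negative mean for some large $t$. By monotone convergence, the mean of the right-hand side is below a negative constant when $\max_ix_i$ is large. Foster's criterion completes the proof of \eqref{eq:rate}.

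In view of \eqref{eq:rate} and \eqref{eq:balance}, the theorem states that
$$
r^\infty([d])>a_d\iff r^\infty([d-1])>a_d.
$$
The implication from left to right is monotonicity in $I$. For the other one, choose a finite $H$ with $r^H([d-1])>a_d$ and $\gamma H>a_d$. The capped system $[d]$ satisfies Assumptions 1c and 2c. Consider the face on which exactly the coordinates in a set $I\ne[d]$ vanish.

If $I=\emptyset$, the drifts are $a_j-\gamma H<0$. Otherwise the phase is the capped system $I$. If it is ergodic, the mean drift of a coordinate $j\notin I$ is $a_j-r^H(I)$. When $d\in I$, we have $r^H(I)>a_d$ by \eqref{eq:balance}. When $d\notin I$, we have $r^H(I)\ge r^H([d-1])>a_d$. In both cases the drift is negative, so the face is not outgoing. By Theorem \ref{thm:cont}, the capped system $[d]$ is positive recurrent. Therefore $r^\infty([d])\ge r^H([d])>a_d$.
\end{proof}

\subsection{Networks with state-dependent routing}

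Consider the following operations on $\Zpos^d$. In each of them, $J$ is an ordered non-empty set of queues, and ties are broken by this order.
\begin{enumerate}
\item[(1)] Add a customer to a shortest queue in $J$.
\item[(2)] If some queue in $J$ is non-empty, remove a customer from a longest queue in $J$ or, as a variant, from the first non-empty one.
\item[(3)] Perform (2) and, if a customer was removed, perform a given operation of type (1) or (2).
\item[(4)] Perform (2) and, if no customer was removed, add a customer to a given queue.
\end{enumerate}
An {\em event} is a finite composition of such operations. This covers Jackson networks with batches and negative customers, join-the-shortest-queue networks with feedback, and matching queues under priority policies. For join-the-shortest-queue networks, \cite{dhk} gives exact conditions for two stations, and for more stations under a homogeneity assumption on the routing. For priority matching, \cite{mp} uses averaged drifts to obtain instability results and the stability regions of particular graphs. Non-expansiveness of matching policies is studied in \cite{mbm}.

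\begin{corollary}
Let finitely many events occur according to independent Poisson processes. Suppose that the resulting process is irreducible on $\Zpos^d$, or on an invariant union of its coordinate faces. Define faces by the forms $x_i$ and $x_i-x_j$; the latter may be omitted if no queue lengths are compared. Then the process is positive recurrent if and only if no face other than $\{0\}$ is outgoing.
\end{corollary}

\begin{proof}
The displacement caused by an event depends only on the values of the forms truncated at a large constant, so Assumption 1c holds. By Theorem \ref{thm:cont}, it is enough to show that each operation maps $x$ and $x+e_k$ to states at $\ell^1$-distance at most $1$. This is clear when it makes the same choice in both states.

In (1), the choices differ only if $k$ is chosen at $x$. The images are then $x+e_k$ and $x+e_k+e_j$ for some $j$. In (2), they differ only if $k$ is chosen at $x+e_k$. The image of $x+e_k$ is then $x$, and the image of $x$ is within distance $1$ of $x$. This also settles (3) and (4), unless a customer is removed at $x+e_k$ but not at $x$. In that case, too, one image is $x$ and the other is within distance $1$ of $x$.
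\end{proof}

\subsection{Checking the criterion}

Call a chain satisfying Assumption 1d {\em finitely described} if $S$ and the jump distribution depend only on the values of the forms truncated at a given constant, and each jump distribution has finite support and rational probabilities. Stability of such chains is undecidable in general \cite{gamarnik}.

\begin{corollary}
Given a finitely described chain and rational constants $K,M$ for which Assumption 2d holds in the $\ell^1$-norm, its speed can be computed to any prescribed accuracy. For irreducible chains of this kind, there is a procedure that correctly reports positive recurrence or transience whenever it stops. It stops if no ergodic face other than $\{0\}$ has zero mean drift.
\end{corollary}

\begin{proof}
The faces can be listed by integer programming. Enumerate the quadruples $(C,x,n,z)$ of Lemma \ref{lem:transfer}, and compute the right-hand side of \eqref{eq:cert} exactly for each. An outgoing face exists, so this number eventually falls below any given $\varepsilon>0$. Then $\|v-z/n\|<\varepsilon$. The same method approximates the speed $v_C$ of each induced chain.

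Run these computations with $\varepsilon\downarrow0$. Report transience once they show that $v\ne0$. Report positive recurrence once they show that $v_C\notin\overline C$ for all faces $C\ne\{0\}$. Both reports are correct by Theorem \ref{thm:main} and Lemma \ref{lem:induced}(iii). If neither is ever made, then $v=0$ and $v_C\in\overline C$ for some face $C\ne\{0\}$. As in \eqref{eq:lift}, there is then an outgoing face $D\ne\{0\}$, and $\Delta_D=v=0$.
\end{proof}

\end{document}
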